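\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\vh}{\widehat v}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\size}{size}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}

\title{Oracle-Efficient Minimax Regret in \\ Adversarial Combinatorial Partial Monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

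\maketitle

\begin{abstract}
In combinatorial partial monitoring, a learner chooses among exponentially many actions, earns a linear gain, and receives feedback that need not reveal the gain. Against an adversary, $T^{1/2}$ regret is possible when the game is locally observable, but the known general algorithms enumerate the actions. The general algorithms based on an optimization oracle guarantee only $T^{2/3}$. We close this gap. For every locally observable game, we give an algorithm that runs in polynomial time with a linear optimization oracle and has regret $\widetilde O(V\omega\sqrt{dT})$ for $T\ge d^3$. Here $d$ is the dimension, $\omega$ is the Gaussian width of the action polytope, and $V$ bounds the estimators that compare neighboring actions. A lower bound shows that this rate is optimal up to logarithmic factors. Our starting point is the analysis of ranking games by \citet{ZT23}, which works one pair of neighbors at a time. The main new tool is an inequality that bounds the Gaussian smoothing of a polytope's support function in terms of a single edge.
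\end{abstract}

\section{Introduction}

Many online decisions are combinatorial: the learner outputs a ranking, a matching, or a set of items. The number of actions is then exponential in the size of the problem, although a linear objective can usually be maximized over them quickly. The feedback is often indirect as well. A user may judge only one of the recommended items, or only say which of two adjacent results is better. Such feedback determines neither the outcome nor the learner's gain, so these problems are \emph{partial monitoring} games.

The dependence of the regret on the horizon $T$ is well understood. A nontrivial game has minimax regret of order $T^{1/2}$ if it is \emph{locally observable}, and at least of order $T^{2/3}$ otherwise. This is known for finite games \citep{Bartok14,LS19} and, up to logarithms, for games with linear feedback, both stochastic \citep{KLK20,KLK23} and adversarial \citep{DEC25}. The adversarial algorithms that attain $T^{1/2}$ \citep{LS19,LS20,DEC25} keep a weight for every action, so they take exponential time on combinatorial games.

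\citet{Lin14} introduced \emph{combinatorial partial monitoring} to address computation. Their algorithm, and that of \citet{CT16}, reach the action set through optimization oracles. Both treat stochastic outcomes, explore with a fixed small set of actions, and have worst-case regret $\widetilde O(T^{2/3})$. \citet{CT17} obtained the rate $T^{2/3}$ efficiently for adversarial ranking. \citet{KLK20} and \citet{DEC25} both point out that the oracle-based methods stop at $T^{2/3}$. Oracle-efficient $T^{1/2}$ regret is known for particular kinds of feedback, notably linear bandits \citep{Ito19,Wei26}. To our knowledge, it has remained open whether local observability suffices for an oracle-efficient learner to obtain $T^{1/2}$ regret against an adversary.

\citet{ZT23} studied one family of such games, online ranking with top-$k$ feedback. Their gains are linear in the outcome, and they showed that neighboring actions differ by an exchange of two items. Local observability of a game with $m!$ actions therefore reduces to a small calculation about one exchange, which may use actions that have equal gains but different feedback. For Precision@$n$, the calculation yields estimators bounded by an absolute constant. The resulting algorithm still enumerates $n\binom{m}{n}$ actions, and its regret bound is proportional to that number.

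We take from their work the view that a large game is described by bounded estimators attached to pairs of neighbors. For a general linear gain, these pairs are the edges of a polytope. Two difficulties arise in using the estimators. First, an informative action may be optimal only on a very thin set of objectives, so that perturbing the leader almost never finds it. Second, an adversary can punish any displacement of the learner's mean action, even toward actions that have performed well so far. We must therefore find an informative mixture of edges whose mean is a \emph{prescribed} point.

\textbf{Our contributions:} We show that such a mixture always exists and can be found with a linear optimization oracle. This gives a polynomial-time algorithm with $\widetilde O(T^{1/2})$ adversarial regret for every game in which the edges are observable. The polytope is arbitrary, the feedback need not be linear, and duplicate and degenerate actions are allowed. The regret depends on the polytope only through its dimension and Gaussian width, and we prove that this dependence is optimal up to logarithmic factors.

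\section{Notations and Problem Setup}\label{sec:setup}

The main theorem is proved in Section~\ref{sec:algo}. All other proofs are in the appendix.

We write $\norm{\cdot}$ for the Euclidean and operator norms, $\norm{\cdot}_F$ for the Frobenius norm, and $\be_i$ for the coordinate vectors. The letters $\xi,\zeta$ denote independent standard Gaussian vectors in $\R^d$.

A game consists of a finite action set $\mathcal A$, a feature map $f:\mathcal A\to\R^d$, a set of outcomes $\mathcal O\subseteq\R^d$, and an arbitrary feedback function $H$. An oblivious adversary fixes $R_1,\dots,R_T\in\mathcal O$. In round $t$ the learner chooses $a_t$, gains $\ip{f(a_t),R_t}$, and observes only $H(a_t,R_t)$. Its regret is
\[
\mathcal R_T=\max_{a\in\mathcal A}\sum_{t=1}^T\ip{f(a),R_t}-\E\sum_{t=1}^T\ip{f(a_t),R_t}\,.
\]
Let $P=\conv f(\mathcal A)$, which we assume is not a single point. Its support function and Gaussian width are
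\[
h(y)=\max_{v\in P}\ip{y,v}\,,\qquad \omega=\omega(P)=\E\,h(\xi)\,.
\]
If $P$ has $N$ vertices and lies in a ball of radius $D$, then $\omega\le D\min\{\sqrt d,\sqrt{2\log N}\}$. For an edge $e=[u,v]$ of $P$, with either orientation, put
\[
\Delta_e=v-u\,,\qquad n_e=\Delta_e/\norm{\Delta_e}\,,\qquad m_e=(u+v)/2\,.
\]

The learner has a \emph{linear optimization oracle}. On input $y$, it returns an action whose feature $\vh(y)$ satisfies $\ip{y,\vh(y)}=h(y)$. We count oracle calls, Gaussian draws, and operations on real numbers, and we allow the standard matrix factorizations. The running time, but not the regret, depends on
\[
\size(P)=\log\Big(2+\frac{N\omega}{r_0s_0}\Big)\,.
\]
Here $r_0$ is the inradius of $P$ in its affine hull, and $s_0$ is the least sine of an angle between two edges at a common vertex ($s_0=1$ for a segment). If the vertices have rational coordinates of at most $b$ bits, then $\size(P)$ is polynomial in $d$ and $b$.

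\section{Locally Observable Games}\label{sec:local}

We use local observability in the following quantitative form.

\begin{ass}[Edge estimators]\label{ass:edge}
For every edge $e$ of $P$, there are a distribution $\pi_e$ on actions and a function $g_e$ with $|g_e|\le V$ such that
\[
\E_{a\sim\pi_e}f(a)=m_e\qquad\text{and}\qquad \E_{a\sim\pi_e}\,g_e(a,H(a,R))=\ip{n_e,R}\quad\text{for all }R\in\mathcal O\,.
\]
\end{ass}

The next lemma connects this with the two standard definitions.

\begin{lem}[Local observability gives edge estimators]\label{lem:local}
Assumption~\ref{ass:edge} holds with some finite $V$ in each of the following cases.
\begin{enumerate}
\item[(a)] The feedback is linear, $H(a,R)=M_aR$, the set $\mathcal O$ is bounded, and the game is locally observable in the sense of \citet{KLK20} and \citet{DEC25}.
\item[(b)] The set $\mathcal O$ is finite, the game is locally observable in the sense of \citet{Bartok14}, and the projection of $\conv\mathcal O$ onto the linear space parallel to $P$ has the origin in its interior.
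\end{enumerate}
\end{lem}

The last condition in (b) holds for $\mathcal O=\{-1,1\}^d$. It also holds for $\mathcal O=\{0,1\}^d$ when all features have the same coordinate sum, as in ranking.

\begin{rem}
Given actions at the two ends of an edge $e$, we assume that the learner can sample from $\pi_e$ and evaluate $g_e$ in polynomial time. It does so at most once per round. With linear feedback and no duplicate or degenerate actions, this only requires solving a linear system. With duplicates, some such access is necessary, because the optimization oracle might never return the informative duplicate.
\end{rem}

The following examples will illustrate the main theorem.

\textbf{Linear feedback.} Suppose that $\norm{M_aR}\le1$. Suppose also that for each edge, with end actions $a,a'$, we have $n_e=M_a^\top w+M_{a'}^\top w'$ for some $w,w'$ with $\norm{w}^2+\norm{w'}^2\le\beta^2$. Play each end with probability $1/2$ and report $2\ip{w,M_aR}$ or $2\ip{w',M_{a'}R}$. This gives $V=2\beta$.

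\textbf{Subsets with arbitrary side observations.} Let the actions be subsets of $\{1,\dots,d\}$ of size at most $n$, and let $\mathcal O=[-1,1]^d$. Action $a$ reveals the coordinates in some set $O(a)$, which need not contain $a$. Suppose that adjacent vertices $a,a'$ differ in at most $k$ coordinates, all of which lie in $O(a)\cup O(a')$. Assigning each such coordinate to an end that reveals it gives $V=2\sqrt k$. Also, $\omega\le n\sqrt{2\log(d+1)}$.

\textbf{Matroid bases with one observed element.} The learner chooses a basis of a rank-$n$ matroid on $d$ elements, and sees the value in $[0,1]$ of one element of its choice from that basis. Edges are single exchanges, so $V=\sqrt2$, and $\omega\le n\sqrt{2\log d}$. For the uniform matroid this is Precision@$n$ with top-1 feedback, and the use of duplicates is that of \citet{ZT23}.

\section{Summary of Results}

Under Assumption~\ref{ass:edge}, we prove the following.
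\begin{enumerate}
\item There is a learner with regret $O\big(V\omega(\sqrt{dT}\log^{3/4}T+d^2\log^2T)\big)$.
\item Its expected running time and number of oracle calls are polynomial in $d$, $T$ and $\size(P)$.
\item For every $d$, there is a game in which every learner has worst-case regret at least $V\omega\sqrt{dT}/8$ for all $T\ge d$.
\end{enumerate}

\section{Neighboring Actions under Gaussian Objectives}\label{sec:edges}

\subsection{A Normal Form and an Identity}

We begin with a change of coordinates that removes the thin directions of $P$.

\begin{lem}[Normal form]\label{lem:normal}
Given $V$ and $\omega$, the game can be transformed in polynomial time, without increasing $d$, so that all regrets are divided by $2V\omega$ and the following hold. Assumption~\ref{ass:edge} holds with $V=1$. The new polytope has Gaussian width at most $1$ and diameter at most $3$, and it contains the ball of radius $r=1/(8d^2)$ about the origin. Its value of $\log(1/s_0)$ is $O(\size(P))$, where $P$ is the original polytope.
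\end{lem}

For the rest of this section and in Section~\ref{sec:explore}, the game is in normal form, while $\size(P)$ still refers to the original polytope.

The \emph{cell} of a vertex $v$ is its normal cone $C_v=\{y:\ip{y,v}=h(y)\}$. The \emph{wall} of an edge $e=[u,v]$ is $W_e=C_u\cap C_v$. For a nondegenerate Gaussian vector $y$ with density $p$, define
\[
\rho_e=\frac1{\norm{\Delta_e}}\int_{W_e}p\,,
\]
where the integral is with respect to $(d-1)$-dimensional measure. Gaussian integration by parts then becomes a sum over neighbors.

\begin{lem}[Edge identity]\label{lem:identity}
Let $y\sim\mathcal N(\theta,\Sigma)$ with $\Sigma\succ0$. For every real function $F$ on the vertices,
\begin{equation}\label{eq:identity}
\nabla_\theta\,\E F(\vh(y))=\E\big[\Sigma^{-1}(y-\theta)F(\vh(y))\big]=\sum_{e=[u,v]}\rho_e\big(F(v)-F(u)\big)\Delta_e\,.
\end{equation}
\end{lem}

As a first consequence, we need no separate bound on the outcomes.

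\begin{lem}[Range of the gains]\label{lem:range}
Every $R\in\mathcal O$ satisfies $h(R)+h(-R)\le3$ and $\norm R\le12d^2$.
\end{lem}

The oracle can sample edges according to the weights in \eqref{eq:identity}. The sampler follows the maximizer along a random segment of objectives, as in the shadow-vertex method \citep[see][]{KS06}. It uses bisection to reach one edge of that path, since the whole path may be exponentially long.

\begin{lem}[Sampling an edge]\label{lem:sample}
Let $y\sim\mathcal N(\theta,\Sigma)$ with $\Sigma\succeq I$. There is a procedure that makes $O(\size(P))$ oracle calls in expectation and outputs an edge or nothing. It outputs each edge $e$ with probability at least $\rho_e\norm{\Delta_e}^2/(6d)$.
\end{lem}

\subsection{The Edge Inequality}

\begin{defn}[Probe]
A \textbf{probe} $q$ is an edge of $P$ or an action. For an action $a$, we put $m_a=f(a)$ and $n_a=0$. To execute an edge $e$, play $a\sim\pi_e$ and record $Z=g_e(a,H(a,R))$. To execute an action, play it and record $Z=0$.
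\end{defn}

In both cases the expected gain is $\ip{m_q,R}$, and the record satisfies $|Z|\le1$ and $\E Z=\ip{n_q,R}$. In the next theorem, $c$ should be read as a price on gain and $\Phi$ as a price on information.

\begin{thm}[Edge inequality]\label{thm:edge}
Let $M\ge2$ and $\lambda=13+6\sqrt{2\log M}$. For every $c\in\R^d$ and $\Phi\in\R^{d\times d}$ with $\norm c,\norm\Phi\le M$, there is a probe $q$ such that
\begin{equation}\label{eq:edge}
\ip{c,m_q}+\norm{\Phi^\top n_q}^2\;\ge\;\E\,h(c+\Phi\zeta)-\lambda\,.
\end{equation}
Such a probe can be found with probability at least $1-\delta$, in expected time polynomial in $d$, $M$, $\log(1/\delta)$ and $\size(P)$.
\end{thm}

\textbf{Discussion.} Suppose that learning the perturbation $\Phi\zeta$ would substantially raise the achievable gain. The theorem says that some edge then carries enough information about the perturbation to account for this increase and for its own suboptimality under $c$. It can be viewed as a local relative of the Sudakov--Fernique inequality in which only increments along edges appear. The proof applies \eqref{eq:identity} to a vector field weighted by suboptimality. This produces an unwanted cross term, which turns out to be an exact derivative with respect to the scale of $c$. Averaging over that scale bounds it by a constant.

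\section{Exploration with a Prescribed Mean}\label{sec:explore}

In this section we assume
\begin{equation}\label{eq:largeT}
T\ge2\qquad\text{and}\qquad T\ge C_0\,d^2\log^2T
\end{equation}
for a sufficiently large absolute constant $C_0$. Shorter horizons will be covered by a trivial bound.

We first choose the point at which the learner should play on average. For $\theta\in\R^d$, define
\begin{equation}\label{eq:psi}
\Psi(\theta)=\min_{B\succ0}\ \E\,h(\theta+B\xi)-\log\det B\,,
\end{equation}
where $B$ ranges over symmetric positive definite matrices. Gaussian smoothing of $h$ is the usual potential for perturbed-leader methods \citep{ALST14}. Adapting the perturbation so that it acts like the self-concordant barrier of \citet{AHR08} is an idea from linear bandits. It was used by \citet{Levy25} for the cube and the ball, and \citet{Wei26} uses adaptive Gaussian perturbations on general action sets. We prove the properties that we need for \eqref{eq:psi} directly.

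\begin{lem}[Properties of the potential]\label{lem:potential}
The minimizer $B_\theta$ in \eqref{eq:psi} exists and is unique. Put $x_\theta=\E\,\vh(\theta+B_\theta\xi)$ and $J_\theta=B_\theta^{-1}$.
\begin{enumerate}
\item[(a)] $J_\theta=\E[\vh(\theta+B_\theta\xi)\,\xi^\top]$.
\item[(b)] $\Psi(0)\le1$ and $\Psi(\theta)\ge(1-1/T)\,h(\theta)-d\log(16d^3T)$.
\item[(c)] If $\norm\theta\le T^3$, then $I/3\preceq B_\theta\preceq T^4I$.
\item[(d)] Let $Y=1+\sqrt{2\log(6T^4)}$. If $\norm\theta\le T^3$ and $\norm{J_\theta w}\le1/Y$, then
\[
\Psi(\theta+w)\le\Psi(\theta)+\ip{x_\theta,w}+2\norm{J_\theta w}^2\,.
\]
\end{enumerate}
\end{lem}

For a finitely supported distribution $\mu$ on probes, write
\[
m(\mu)=\E_{q\sim\mu}\,m_q\,,\qquad S(\mu)=\E_{q\sim\mu}\,n_qn_q^\top\,.
\]
Part (d) tells us what is required of $\mu$. Its mean should be $x_\theta$, and least-squares estimation under $\mu$ should have small variance in the norm given by $J_\theta$. Theorem~\ref{thm:edge} is the dual form of the statement that both can be achieved together.

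\begin{lem}[Exploration distribution]\label{lem:plan}
Let $\lambda$ be as in Theorem~\ref{thm:edge} with $M=T^{11}$, and let $\Lambda^2=16(4\lambda+6)$, so that $\Lambda^2=O(\sqrt{\log T})$. Given $\theta$ with $\norm\theta\le T^3$, one can compute a distribution $\mu$ on probes in expected time polynomial in $T$ and $\size(P)$ such that, with probability at least $1-T^{-2}$,
\begin{equation}\label{eq:plan}
\norm{m(\mu)-x_\theta}\le T^{-2}\,,\qquad S(\mu)\succ0\,,\qquad \tr\big(J_\theta S(\mu)^{-1}J_\theta\big)\le\Lambda^2/2\,.
\end{equation}
\end{lem}

The construction is the method of \citet{FW56}, with Theorem~\ref{thm:edge} supplying each step. Building an exploration distribution by adding one oracle answer at a time is familiar from contextual bandits \citep{Agarwal14}.

\section{Efficient Algorithm and Minimax Regret Rate}\label{sec:algo}

Algorithm~\ref{alg:main} combines these pieces. Its parameters are
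\[
\ell=1+d\log(16d^3T)\,,\qquad \eta=\frac1\Lambda\sqrt{\frac\ell T}\,,\qquad \gamma=\frac{2dY^2\ell}{T}\,.
\]
Under \eqref{eq:largeT}, we have $\ell\le T$, $\eta\le1$ and $\gamma\le1/2$.

We use one fact from optimal design \citep[Chapters 2 and 3]{Todd16}. Given finitely many vectors that span $\R^d$, one can compute in polynomial time a distribution on them whose second moment matrix $S$ satisfies $n^\top S^{-1}n\le2d$ for each given vector $n$. We call this an \emph{approximate design}.

\begin{algorithm}[ht]
\caption{\textsc{EdgeExploration}}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input} $T$, $V$, $\omega$
\State Put the game in normal form and set $\theta_1=0$
\For{$t=1,\dots,T$}
\State If $\norm{\theta_t}>T^3$, play an arbitrary action in all remaining rounds
\State Compute $\mu_t$ from $\theta_t$ by Lemma~\ref{lem:plan}
\State If $S(\mu_t)$ is singular, play an arbitrary action in all remaining rounds
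\State Let $\mu_t'$ be an approximate design for the vectors $n_q$ with $q$ in the support of $\mu_t$
\State Draw $q_t\sim\nu_t=(1-\gamma)\mu_t+\gamma\mu_t'$, execute it, and record $Z_t$
\State Set $\widehat R_t=Z_t\,S(\nu_t)^{-1}n_{q_t}$ and $\theta_{t+1}=\theta_t+\eta\widehat R_t$
\EndFor
\end{algorithmic}
\end{algorithm}

If \eqref{eq:largeT} fails, the learner simply plays a fixed action. Any known upper bound on the Gaussian width may be used in place of $\omega$ throughout.

\begin{thm}[Main theorem]\label{thm:main}
There is an absolute constant $C$ such that, for every game satisfying Assumption~\ref{ass:edge}, every $T\ge2$, and every sequence of outcomes, this learner has
\[
\mathcal R_T\le C\,V\omega\Big(\sqrt{dT}\,\log^{3/4}T+d^2\log^2T\Big)\,.
\]
Its expected running time and number of oracle calls are polynomial in $d$, $T$ and $\size(P)$.
\end{thm}

\textbf{Proof of Theorem~\ref{thm:main}.}
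\begin{proof}
The running time follows from Lemmas~\ref{lem:normal} and~\ref{lem:plan}. For the regret, we work in normal form. By Lemma~\ref{lem:range}, each round contributes at most $3$, which proves the bound when \eqref{eq:largeT} fails. Assume \eqref{eq:largeT}. Since $0\in P$, we also have $|\ip{x,R_t}|\le3$ for all $x\in P$.

Call round $t$ \emph{bad} if $\norm{\theta_t}>T^3$ or $\mu_t$ violates \eqref{eq:plan}. Let $\tau$ be the first bad round, or $T+1$ if there is none. Write $\E_t$ for expectation given everything that precedes the draw of $q_t$. The event $\{t<\tau\}$ is determined by this information. Put $x_t=x_{\theta_t}$, $J_t=J_{\theta_t}$ and $S_t=S(\nu_t)$.

Suppose $t<\tau$. Then $\E_t\widehat R_t=S_t^{-1}\E_t[n_{q_t}n_{q_t}^\top]R_t=R_t$. Since $|Z_t|\le1$ and $S_t\succeq S(\mu_t)/2$,
\[
\E_t\norm{J_t\widehat R_t}^2\le\tr(J_tS_t^{-1}J_t)\le\Lambda^2\,.
\]
Since also $S_t\succeq\gamma S(\mu_t')$,
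\[
\norm{\eta J_t\widehat R_t}^2\le\eta^2\,\norm{J_tS_t^{-1/2}}_F^2\;n_{q_t}^\top S_t^{-1}n_{q_t}\le\eta^2\Lambda^2\,\frac{2d}\gamma=\frac1{Y^2}\,.
\]
Thus Lemma~\ref{lem:potential}(d) applies, and $\E_t\Psi(\theta_{t+1})\le\Psi(\theta_t)+\eta\ip{x_t,R_t}+2\ell/T$. Summing over $t<\tau$ and using Lemma~\ref{lem:potential}(b) gives
\begin{equation}\label{eq:sum}
\Big(1-\frac1T\Big)\E\,h(\theta_\tau)\le3\ell+\eta\,\E\sum_{t<\tau}\ip{x_t,R_t}\,.
\end{equation}

We use \eqref{eq:sum} twice. First, its right side is at most $6T$, and $h(\theta)\ge r\norm\theta$. Hence $\E\norm{\theta_\tau}\le96d^2T\le T^2$. By Markov's inequality and Lemma~\ref{lem:plan},
\[
\Prob(\tau\le T)\le\Prob(\norm{\theta_\tau}>T^3)+T\cdot T^{-2}\le2/T\,.
\]
The rounds $t\ge\tau$ therefore contribute at most $6$ to the regret.

Second, let $v^*$ be the feature of the best action in hindsight. Unbiasedness gives $\E\,h(\theta_\tau)\ge\E\ip{\theta_\tau,v^*}=\eta\,\E\sum_{t<\tau}\ip{v^*,R_t}$. With \eqref{eq:sum}, this yields
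\[
\E\sum_{t<\tau}\ip{v^*-x_t,R_t}\le\frac{3\ell}\eta+3\,.
\]
For $t<\tau$, the learner's conditional expected gain is $\ip{m(\nu_t),R_t}\ge\ip{x_t,R_t}-3\gamma-1/T$, by \eqref{eq:plan} and $\norm{R_t}\le12d^2\le T$. Altogether,
\[
\mathcal R_T\le3\Lambda\sqrt{\ell T}+6dY^2\ell+10\,.
\]
Here $\Lambda=O(\log^{1/4}T)$, $\ell=O(d\log T)$ and $Y^2=O(\log T)$. Undoing the normal form multiplies the regret by $2V\omega$.
\end{proof}

The examples of Section~\ref{sec:local} give the following bounds.

\begin{cor}[Regret in the examples]
For $T\ge d^3$, the regret is $\widetilde O(\beta\omega\sqrt{dT})$ with linear feedback, $\widetilde O(n\sqrt{kdT})$ for subsets with side observations, and $\widetilde O(n\sqrt{dT})$ for matroid bases with one observed element.
\end{cor}

The leading term of Theorem~\ref{thm:main} cannot be improved by more than a logarithmic factor, even with unlimited computation.

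\begin{thm}[Lower bound]\label{thm:lower}
For every $d\ge1$, there is a game with linear feedback that satisfies Assumption~\ref{ass:edge} and has the following property. For every $T\ge d$ and every learner, some sequence of outcomes gives $\mathcal R_T\ge V\omega\sqrt{dT}/8$.
\end{thm}

\textbf{Minimax regret rate.} Rescaling the features and outcomes in Theorem~\ref{thm:lower} produces any positive values of $V$ and $\omega$. So for $T\ge d^3$, the largest minimax regret among games with parameters $(d,V,\omega)$ is
\[
\widetilde\Theta\big(V\omega\sqrt{dT}\big)\,,
\]
and an oracle-efficient learner attains it.

\textbf{Discussion.} Consider linear feedback with a compact convex outcome set that contains a ball about the origin. \citet[Proposition 1]{DEC25} showed that a nontrivial game of this kind has minimax regret $\widetilde\Omega(T^{2/3})$ unless it is locally observable. By Lemma~\ref{lem:local} and Theorem~\ref{thm:main}, a learner with the access described above can therefore obtain $\widetilde O(T^{1/2})$ regret in polynomial time exactly when an unrestricted learner can.

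The bound for \textsc{NeighborhoodWatch2} \citep{LS19} used by \citet{ZT23} involves the size of the estimators, the number of actions, and a geometric constant $1/\epsilon_G$ that may be arbitrarily large. In Theorem~\ref{thm:main}, the estimators are measured per unit of edge length, and $\omega\sqrt d$ replaces the other two quantities. Our optimality claim concerns the worst game with given $(d,V,\omega)$. Particular games, such as those with full information, admit smaller regret, and the instance-dependent bounds of \citet{DEC25} can be better on them.

\section{Conclusion}

We have shown that local observability suffices for oracle-efficient $\widetilde O(T^{1/2})$ regret in adversarial combinatorial partial monitoring, and we have identified the optimal worst-case dependence on the game. To obtain an efficient algorithm for a new feedback model, it is enough to construct a bounded estimator for each pair of neighbors.

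Some questions remain. The degree of our polynomial running time is large, and we have not tried to reduce it. We do not know whether the additive term $d^2\log^2T$ is needed. Finally, we require an estimator for every edge of $P$. When the outcomes are confined to a cone that makes some edges irrelevant, a weaker condition suffices statistically \citep{Bartok14,KLK23}, and our theorem does not cover it.

\appendix

\section{Proofs for Section~\ref{sec:local}}

\textbf{Proof of Lemma~\ref{lem:local}.}
\begin{proof}
Fix an edge $e$ and let $\mathcal A_e=\{a:f(a)\in e\}$. We first show that there is a bounded function $w$ with
\begin{equation}\label{eq:w}
\sum_{a\in\mathcal A_e}w(a,H(a,R))=\ip{\Delta_e,R}\qquad\text{for all }R\in\mathcal O\,.
\end{equation}

In case (a), the definition concerns the actions that are optimal for some objective in a given convex set. It requires their feature differences to lie in the span of the rows of their matrices $M_a$. Apply it to a single objective that exposes $e$. This gives $\Delta_e=\sum_{a\in\mathcal A_e}M_a^\top w_a$ for some vectors $w_a$, and \eqref{eq:w} follows.

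In case (b), map each distribution on $\mathcal O$ to the projection of its mean. This affine map sends the relative interior of the simplex onto an open set containing the origin. That set meets the relative interior of every normal cone of $P$, so the preimage of each normal cone has the same codimension as the cone. Hence actions at the two ends of $e$ are neighbors, and their neighborhood action set is $\mathcal A_e$. Local observability of this pair is exactly \eqref{eq:w}.

Now let $z\in e$ be the average feature of $\mathcal A_e$. The reflected point $2m_e-z$ also lies in $e$, so it is the mean of a distribution on two end actions. Let $\pi_e$ be the equal mixture of that distribution and the uniform distribution on $\mathcal A_e$. Set $g_e(a,\cdot)=w(a,\cdot)/(\pi_e(a)\norm{\Delta_e})$. There are finitely many edges, so $V$ is finite.
\end{proof}

\section{Proofs for Section~\ref{sec:edges}}

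\textbf{Proof of Lemma~\ref{lem:normal}.}
\begin{proof}
Translating the features does not change the regret. We can find the affine hull of $P$ with $O(d)$ oracle calls, by repeatedly maximizing and minimizing in a direction orthogonal to all the differences and constant directions found so far. We use orthonormal coordinates on the hull, so that $P$ has full dimension. Divide the features by $2\omega$, and divide the outcomes and estimators by $V$. Now $V=1$, $\omega(P)\le1/2$, and the inradius is $r_1=r_0/(2\omega)$.

Fix $v_0\in P$. By \citet{AK08}, $O(d^2\log(2d))$ oracle calls produce a $2$-approximate barycentric spanner of $P-v_0$. This is an invertible matrix $E$ with columns in $P-v_0$ such that $P-v_0\subseteq E[-2,2]^d$. Let
\[
K=(EE^\top)^{-1/2}\,,\qquad A=I+\frac K{4d}\,.
\]
The matrix $KE$ is orthogonal, so $\omega(KP)\le\omega([-2,2]^d)\le2d$. By subadditivity of $h$,
\[
\omega(AP)=\E\,h(A\xi)\le\omega(P)+\frac{\omega(KP)}{4d}\le1\,.
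\]
The singular values of $AE=(K^{-1}+I/(4d))KE$ are at least $1/(4d)$. The simplex $\conv\{0,\be_1,\dots,\be_d\}$ has inradius $1/(d+\sqrt d)\ge1/(2d)$. So $AP$ contains a known ball of radius $1/(8d^2)$, whose center we move to the origin. A segment of length $D$ has Gaussian width $D/\sqrt{2\pi}$, so the diameter of $AP$ is at most $\sqrt{2\pi}<3$.

Represent each outcome $R$ by $A^{-1}R$, leaving its feedback unchanged. This preserves differences of gains. Multiply $g_e$ by $\norm{\Delta_e}/\norm{A\Delta_e}\le1$. Then Assumption~\ref{ass:edge} holds for $AP$ with $V=1$.

Finally, $A\succeq I$, so $A$ decreases the sine of any angle by a factor of at most $\norm A$. Since $E[-2,2]^d$ contains a ball of radius $r_1$, we have $\norm K\le2\sqrt d/r_1$. Thus $\norm A\le1+1/r_1$, which proves the claim about $s_0$.
\end{proof}

\textbf{Proof of Lemma~\ref{lem:identity}.}
\begin{proof}
Almost surely $\vh(y)$ is the unique maximizer, so $\E F(\vh(y))=\sum_vF(v)\int_{C_v}p$. We have $\nabla_\theta p=\Sigma^{-1}(y-\theta)p=-\nabla_yp$, which gives the first equality. The facets of $C_v$ are the walls of the edges $[u,v]$ at $v$, with inner unit normals $(v-u)/\norm{v-u}$. By the divergence theorem,
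\[
-\int_{C_v}\nabla_yp=\sum_{u:\,[u,v]\text{ is an edge}}\rho_{[u,v]}\,(v-u)\,.
\]
Multiply by $F(v)$, sum over $v$, and collect the two terms that belong to each edge.
\end{proof}

\textbf{Proof of Lemma~\ref{lem:range}.}
\begin{proof}
Assumption~\ref{ass:edge} gives $|\ip{R,n_e}|\le1$ for every edge. Let $\psi(s)=\E\,h(sR+\xi)$, so that $\psi'(s)=\E\ip{R,\vh(sR+\xi)}$. Applying Lemma~\ref{lem:identity} twice,
\[
\psi''(s)=\sum_e\rho_e\ip{R,\Delta_e}^2\le\sum_e\rho_e\norm{\Delta_e}^2=\E\ip{\xi,\vh(sR+\xi)}\le\E\,h(\xi)\le1\,.
\]
By Jensen's inequality, $h(R)+h(-R)\le\psi(1)+\psi(-1)\le2\psi(0)+1\le3$. The left side is at least $2r\norm R$, which gives the second claim.
\end{proof}

\textbf{Proof of Lemma~\ref{lem:sample}.}
\begin{proof}
Draw $y$, a uniform coordinate $i$, and a uniform level $z\in[-3,3]$, independently. Consider the segment $\{y+s\be_i:|s|\le1\}$. Almost surely, it avoids all normal cones of codimension at least $2$, meets walls only transversally, and meets no wall at a dyadic value of $s$. As $s$ increases, the maximizer therefore moves along edges of $P$. Its $i$-th coordinate is the slope of the convex function $s\mapsto h(y+s\be_i)$, and it increases strictly at each move. We output the edge along which this coordinate passes $z$, if there is one.

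\emph{Probability of an edge.} Since $\Sigma\succeq I$, for every point $w$ and every $|s|\le1$ we have
\[
p(w+s\be_i)\,p(w-s\be_i)=p(w)^2\exp(-s^2\be_i^\top\Sigma^{-1}\be_i)\ge p(w)^2\exp(-1)\,.
\]
By the AM--GM inequality, $\int_{-1}^1p(w-s\be_i)\,ds\ge2\exp(-1/2)\,p(w)\ge p(w)$. Given $i$, the segment therefore crosses $W_e$ with probability
\[
|n_e(i)|\int_{W_e}\int_{-1}^1p(w-s\be_i)\,ds\,dw\ge\rho_e|\Delta_e(i)|\,.
\]
Independently, $z$ lies between the $i$-th coordinates of the ends of $e$ with probability $|\Delta_e(i)|/6$. Averaging over $i$ gives the stated bound.

\emph{Finding the edge.} Start from $s_-=-1$ and $s_+=1$. Maintain $u=\vh(y+s_-\be_i)$ and $v=\vh(y+s_+\be_i)$ with $u(i)<z<v(i)$. If this fails at the start, output nothing. In each step, call the oracle at the value of $s\in[s_-,s_+]$ for which $u$ and $v$ have equal objective. If both are optimal there, then $[u,v]$ is the required edge. Otherwise, call the oracle at the midpoint of $[s_-,s_+]$ and keep the half that preserves the invariant. The search stops at the latest when the interval is shorter than every gap between consecutive crossings.

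Consecutive crossings belong to two edges $e,e'$ with a common vertex. The gap between them is
\[
\Big|\Big\langle y,\ \frac{\Delta_e}{\Delta_e(i)}-\frac{\Delta_{e'}}{\Delta_{e'}(i)}\Big\rangle\Big|\,.
\]
Each of the two quotients has norm at least $1$, so their difference has norm at least $s_0$. The inner product is thus a Gaussian variable with standard deviation at least $s_0$. By a union bound over at most $N^3$ pairs of edges, some gap is below $\delta$ with probability at most $N^3\delta/s_0$. The expected number of steps is therefore $O(1+\log(N/s_0))=O(\size(P))$.
\end{proof}

\textbf{Proof of Theorem~\ref{thm:edge}.}
\begin{proof}
Let $k=\sqrt{2\log M}$ and $\sigma=2+6k$. Then $k\ge1$, $\sigma\ge9$ and $\lambda=\sigma+11$. Put
\[
v_0=\vh(c)\,,\qquad \gap(x)=\ip{c,v_0-x}\,,\qquad \Gamma=\E\,h(c+\Phi\zeta)-h(c)-\lambda\,.
\]
On $P$ we have $0\le\gap\le3M$. If $\Gamma\le0$, the action with feature $v_0$ satisfies \eqref{eq:edge}. So assume $\Gamma>0$, and let $b(x)=\gap(x)+\Gamma$. Call an edge \emph{good} if $\norm{\Phi^\top n_e}^2\ge b(m_e)$. This is the same as saying that $e$ satisfies \eqref{eq:edge}.

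For $s\in[1/2,1]$, let $y_s=sc+\sigma\xi+\Phi\zeta$ and $v_s=\vh(y_s)$. Let $\rho_e(s)$ be the edge weights of $y_s$, and define
\[
\kappa(s)=\sum_{e\text{ good}}\rho_e(s)\norm{\Delta_e}^2\,.
\]
We will show that the average of $\kappa$ over $[1/2,1]$ is at least $M^{-2}$.

\textbf{Part 1: Integration by parts.} The covariance of $y_s$ is $\Sigma=\sigma^2I+\Phi\Phi^\top$, and
\[
\E[\xi\mid y_s]=\sigma\Sigma^{-1}(y_s-sc)\,,\qquad \E[\zeta\mid y_s]=\Phi^\top\Sigma^{-1}(y_s-sc)\,.
\]
Apply Lemma~\ref{lem:identity} to the coordinates of $v\mapsto\Phi^\top v$, and separate the good edges from the others. Since $b\ge0$ on $P$,
\begin{equation}\label{eq:p1}
\E\ip{\Phi\zeta,v_s}=\sum_e\rho_e(s)\norm{\Phi^\top\Delta_e}^2\le\sum_e\rho_e(s)\,b(m_e)\norm{\Delta_e}^2+M^2\kappa(s)\,.
\end{equation}
Next consider the vector field $F(v)=b(v)(v-v_0)$. Since $b$ is affine, its increment along $e=[u,v]$ is
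\[
F(v)-F(u)=b(m_e)\Delta_e-\ip{c,\Delta_e}(m_e-v_0)\,.
\]
Applying Lemma~\ref{lem:identity} to the coordinates of $F$ gives
\[
\frac1\sigma\,\E\big[b(v_s)\ip{\xi,v_s-v_0}\big]=\sum_e\rho_e(s)\,b(m_e)\norm{\Delta_e}^2-\sum_e\rho_e(s)\ip{c,\Delta_e}\ip{\Delta_e,m_e-v_0}\,.
\]
Let $Q(s)=\frac12\E\norm{v_s-v_0}^2$, which lies in $[0,9/2]$. The increment of $\frac12\norm{\cdot-v_0}^2$ along $e$ is $\ip{\Delta_e,m_e-v_0}$, and the mean of $y_s$ has derivative $c$. By Lemma~\ref{lem:identity} once more, the last sum equals $Q'(s)$. Hence
\begin{equation}\label{eq:p2}
\sum_e\rho_e(s)\,b(m_e)\norm{\Delta_e}^2=\frac1\sigma\,\E\big[b(v_s)\ip{\xi,v_s-v_0}\big]+Q'(s)\,.
\end{equation}

\textbf{Part 2: Concentration.} Let $X=\max_{v\in P}\ip{\xi,v-v_0}$. This is a $3$-Lipschitz function of $\xi$ with mean at most $1$. Since $\sigma/2=1+3k$, Gaussian concentration gives
\[
\E(X-\sigma/2)_+\le3\int_k^\infty\exp(-z^2/2)\,dz\le3\exp(-k^2/2)=3/M\,.
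\]
Pointwise, we have
\[
b(v_s)\ip{\xi,v_s-v_0}\le b(v_s)X\le\Gamma X+\frac\sigma2\gap(v_s)+3M(X-\sigma/2)_+\,.
\]
Taking expectations and using $\sigma\ge9$,
\begin{equation}\label{eq:p3}
\frac1\sigma\,\E\big[b(v_s)\ip{\xi,v_s-v_0}\big]\le\Gamma+\frac12\E\gap(v_s)+1\,.
\end{equation}

\textbf{Part 3: Averaging over the scale.} Define
\[
U(s)=\E\,h(y_s)-s\,h(c)=\E\max_{v\in P}\big[\ip{\sigma\xi+\Phi\zeta,v}-s\gap(v)\big]\,.
\]
The maximum is attained at $v_s$, and $\E\ip{\xi,v_s}\le1$. Since $s\ge1/2$, combining \eqref{eq:p1}, \eqref{eq:p2} and \eqref{eq:p3} yields
\[
U(s)\le\sigma+\E\ip{\Phi\zeta,v_s}-\frac12\E\gap(v_s)\le\sigma+\Gamma+1+Q'(s)+M^2\kappa(s)\,.
\]
The function $U$ is nonincreasing because $\gap\ge0$. By Jensen's inequality, $U(1)\ge\E\,h(c+\Phi\zeta)-h(c)=\Gamma+\sigma+11$. The average of $Q'$ over $[1/2,1]$ is $2(Q(1)-Q(1/2))\le9$. Writing $\bar\kappa$ for the average of $\kappa$, we obtain
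\[
\Gamma+\sigma+11\le\sigma+\Gamma+10+M^2\bar\kappa\,.
\]
Thus $\bar\kappa\ge M^{-2}$, and in particular a good edge exists.

\textbf{Part 4: Finding a probe.} Draw $s$ uniformly from $[1/2,1]$ and run the procedure of Lemma~\ref{lem:sample} for $y_s$. If $\Gamma>0$, it returns a good edge with probability at least $1/(6dM^2)$. Repeat this $\lceil6dM^2\log(1/\delta)\rceil$ times. Among the edges obtained and the action with feature $v_0$, return the probe that maximizes the left side of \eqref{eq:edge}. This does not require knowing $\Gamma$.
\end{proof}

\section{Proofs for Section~\ref{sec:explore}}

\textbf{Proof of Lemma~\ref{lem:potential}.}
\begin{proof}
Write $G(\theta,B)=\E\,h(\theta+B\xi)$. By symmetry of $\xi$ and the triangle inequality, $\E\norm{\theta+B\xi}\ge\E\norm{B\xi}\ge\norm B/2$. Together with $h(y)\ge r\norm y$ and Jensen's inequality, this gives
\begin{equation}\label{eq:G}
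G(\theta,B)\ge r\norm B/2\qquad\text{and}\qquad G(\theta,B)\ge h(\theta)\,.
\end{equation}
The objective in \eqref{eq:psi} is strictly convex. By \eqref{eq:G}, it tends to infinity as $B$ becomes singular or unbounded. So it has a unique minimizer, which we denote by $B$.

(a) Let $D=\nabla_\theta^2G(\theta,B)$, where $B$ is held fixed. By Lemma~\ref{lem:identity},
\[
D=\sum_e\rho_e\Delta_e\Delta_e^\top\qquad\text{and}\qquad\E[\vh(\theta+B\xi)\,\xi^\top]=DB\,.
\]
The first-order condition over symmetric matrices is therefore $(DB+BD)/2=B^{-1}$. In an eigenbasis of $B$, with eigenvalues $b_i>0$, it says that $D_{ij}(b_i+b_j)=0$ for $i\ne j$ and $D_{ii}=b_i^{-2}$. Hence $D=B^{-2}$ and $DB=J_\theta$.

(b) Choosing the identity matrix in \eqref{eq:psi} gives $\Psi(0)\le1$. Combining the two bounds in \eqref{eq:G} with weights $1/T$ and $1-1/T$,
\[
\Psi(\theta)\ge\Big(1-\frac1T\Big)h(\theta)+\frac{r\norm B}{2T}-d\log\norm B\,.
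\]
The sum of the last two terms is smallest at $\norm B=2dT/r=16d^3T$, which proves the claim.

(c) By (a), we have $w^\top J_\theta w\le3\,\E|\ip{w,\xi}|\le3$ for every unit vector $w$. Also by (a), $G(\theta,B)=\ip{\theta,x_\theta}+\tr(BJ_\theta)\le3\norm\theta+d$. Then \eqref{eq:G} and \eqref{eq:largeT} give $\norm B\le16d^2(3T^3+d)\le T^4$.

(d) Write $J_\theta w=s_1u$, with $\norm u=1$ and $0\le s_1\le1/Y$. Let $\psi(s)=G(\theta+sBu,B)$. Then $\psi'(0)=\ip{x_\theta,Bu}$ and $\psi''(0)=u^\top BDBu=1$.

Let $\xi_\perp$ be the component of $\xi$ orthogonal to $u$. The function $z\mapsto\E\,h(\theta+B\xi_\perp+zBu)$ is convex and $3T^4$-Lipschitz. Its second derivative is therefore a nonnegative measure $\chi$ of total mass at most $6T^4$. With $\phi$ the standard normal density,
\[
\psi''(s)=\int\phi(z-s)\,\chi(dz)\,.
\]
Let $|s|\le1/Y$. For $|z|\le Y$, we have $\phi(z-s)\le\exp(sz)\phi(z)\le3\phi(z)$. For $|z|>Y$, we have $\phi(z-s)\le\exp(-(Y-1)^2/2)=1/(6T^4)$. Hence $\psi''(s)\le3\psi''(0)+1=4$. By Taylor's theorem,
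\[
\Psi(\theta+w)\le\psi(s_1)-\log\det B\le\Psi(\theta)+\ip{x_\theta,w}+2s_1^2\,.\qedhere
\]
\end{proof}

\textbf{Proof of Lemma~\ref{lem:plan}.}
\begin{proof}
We drop the subscript $\theta$ and use \eqref{eq:largeT} freely.

\textbf{Part 1: Approximating $x$ and $J$.} By Lemma~\ref{lem:potential}(c), $B$ lies in the convex set $\{B':I/3\preceq B'\preceq T^4I\}$. On this set, the objective in \eqref{eq:psi} is $T^{-8}$-strongly convex in the Frobenius norm. One oracle call gives an unbiased gradient at $B'$, namely the symmetric part of $\vh(\theta+B'\xi)\xi^\top-(B')^{-1}$. Its second moment is at most $36d$. Projection onto the set amounts to clipping eigenvalues.

For an $\alpha$-strongly convex objective with gradient second moment at most $G^2$, the $j$-th iterate of projected stochastic gradient descent with steps $1/(\alpha j)$ has mean squared distance at most $4G^2/(\alpha^2j)$ from the minimizer \citep[Lemma 1]{RSS12}. In our case, $\E\norm{B_j-B}_F^2\le144\,dT^{16}/j$.

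Let $\widetilde J=B_j^{-1}$, and let $\widetilde x$ be the average of $j$ fresh samples of $\vh(\theta+B_j\xi)$. Then $\norm{\widetilde J-J}_F\le9\norm{B_j-B}_F$. By Pinsker's inequality, the total variation distance between $\mathcal N(\theta,B_j^2)$ and $\mathcal N(\theta,B^2)$ is $O(\norm{B^{-1}B_j-I}_F)=O(\norm{B_j-B}_F)$. Since $P$ has diameter at most $3$, the conditional bias of $\widetilde x$ is of the same order, and its conditional variance is at most $9/j$. By Markov's inequality, some $j$ polynomial in $T$ ensures that
\begin{equation}\label{eq:approx}
\norm{\widetilde x-x}+\norm{\widetilde J-J}_F\le T^{-12}
\end{equation}
with probability at least $1-T^{-2}/2$. In every case, $\widetilde x\in P$ and $\norm{\widetilde J}_F^2\le9d$.

\textbf{Part 2: A descent direction.} Let $\varepsilon=T^{-10}$ and $S_\varepsilon(\mu)=S(\mu)+\varepsilon I$. Define
\[
\mathcal L(\mu)=\frac{\norm{m(\mu)-\widetilde x}^2}\varepsilon+\tr\big(\widetilde J\,S_\varepsilon(\mu)^{-1}\widetilde J\big)\,.
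\]
Given $\mu$, write $A$ for the trace term, and put
\[
c=\frac{\widetilde x-m(\mu)}{2\varepsilon}\,,\qquad \Phi=\frac12S_\varepsilon(\mu)^{-1}\widetilde J\,.
\]
Both $\norm c$ and $\norm\Phi_F$ are at most $T^{11}=M$. Moreover, $\tr(\Phi^\top\widetilde J)=A/2$ and $\tr(\Phi^\top S(\mu)\Phi)\le A/4$. By Lemma~\ref{lem:potential}(a) and \eqref{eq:approx},
\[
\E\,h(c+\Phi\zeta)\ge\E\ip{c+\Phi\zeta,\vh(\theta+B\zeta)}=\ip{c,x}+\tr(\Phi^\top J)\ge\ip{c,\widetilde x}+\frac A2-1\,.
\]
Theorem~\ref{thm:edge} thus finds a probe $q$ with
\[
\ip{c,m_q}+\norm{\Phi^\top n_q}^2\ge\ip{c,\widetilde x}+\frac A2-\lambda-1\,.
\]
Let $\mu_\alpha=(1-\alpha)\mu+\alpha\delta_q$, where $\delta_q$ is the point mass at $q$. Then
\begin{align*}
-\frac{d}{d\alpha}\mathcal L(\mu_\alpha)\Big|_{\alpha=0}
&=4\ip{c,m_q-m(\mu)}+4\norm{\Phi^\top n_q}^2-4\tr(\Phi^\top S(\mu)\Phi)\\
&\ge4\ip{c,\widetilde x-m(\mu)}+A-4\lambda-4\\
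&\ge\mathcal L(\mu)-4\lambda-4\,.
\end{align*}

\textbf{Part 3: Iteration.} We have $\norm{m_q-m(\mu)}\le3$ and $\norm{n_qn_q^\top-S(\mu)}\le1$. So the second derivative of $\mathcal L(\mu_\alpha)$ on $[0,1]$ is at most $18/\varepsilon+18d/\varepsilon^3\le T^{31}$. With $\alpha=T^{-31}$, it follows that
\[
\mathcal L(\mu_\alpha)-(4\lambda+5)\le(1-\alpha)\big(\mathcal L(\mu)-(4\lambda+5)\big)\,.
\]
Start from any single action, where $\mathcal L\le T^{11}$, and take $T^{32}$ such steps. Use Theorem~\ref{thm:edge} with $\delta=T^{-35}$ each time. With overall probability at least $1-T^{-2}$, \eqref{eq:approx} holds and every step succeeds. The final distribution then satisfies $\mathcal L(\mu)\le L:=4\lambda+6$.

It remains to check \eqref{eq:plan}. First, $\norm{m(\mu)-x}\le\sqrt{L\varepsilon}+T^{-12}\le T^{-2}$. Next,
\[
\norm{S_\varepsilon(\mu)^{-1/2}J}_F\le\sqrt L+T^{-12}/\sqrt\varepsilon\le2\sqrt L\,.
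\]
Since $J\succeq T^{-4}I$, this gives $S_\varepsilon(\mu)\succeq I/(4LT^8)\succeq2\varepsilon I$. Hence $S(\mu)\succeq S_\varepsilon(\mu)/2\succ0$, and
\[
\tr(JS(\mu)^{-1}J)\le8L=\Lambda^2/2\,.\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:algo}}

\textbf{Proof of Theorem~\ref{thm:lower}.}
\begin{proof}
The actions are pairs $(v,i)\in\{-1,1\}^d\times\{1,\dots,d\}$, with $f(v,i)=v$. The outcomes are $R\in\{-1,1\}^d$, and the feedback is $R(i)$. For an edge in direction $\be_i$, play a uniformly chosen end with index $i$ and report the feedback. So $V=1$, and $\omega=d\sqrt{2/\pi}\le d$.

We use Assouad's method. Let $\varepsilon=\frac14\sqrt{d/T}$. For $s\in\{-1,1\}^d$, let all the $R_t(i)$ be independent with means $\varepsilon s(i)$, and let $\Prob_s$ be the law of the learner's history. Comparing with an action whose feature is $s$ shows that the expected regret is at least
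\[
2\varepsilon\sum_{t=1}^T\sum_{i=1}^d\Prob_s\big(v_t(i)\ne s(i)\big)\,.
\]
Let $s^i$ be $s$ with coordinate $i$ flipped, and let $N_i$ count the rounds in which index $i$ is chosen. By the chain rule,
\[
\mathrm{KL}(\Prob_s,\Prob_{s^i})=\E_s[N_i]\,\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le4\varepsilon^2\,\E_s[N_i]\,.
\]
We have $\sum_iN_i=T$. By Pinsker's and Jensen's inequalities, the total variation distance between $\Prob_s$ and $\Prob_{s^i}$, averaged over $s$ and $i$, is at most $\sqrt{2\varepsilon^2T/d}<1/2$. Pairing $s$ with $s^i$, we see that for each $t$ the average of $\Prob_s(v_t(i)\ne s(i))$ over $s$ and $i$ is at least $1/4$. The regret averaged over $s$ and the outcomes is therefore at least
\[
\frac{\varepsilon dT}2=\frac{d\sqrt{dT}}8\ge\frac{V\omega\sqrt{dT}}8\,.
\]
Some fixed sequence of outcomes attains at least this average.
\end{proof}

\end{document}
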